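# How small can an optimal entry be? Sharp thresholds for regularized optimal transport

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

# 1 Reading guide

When the entropic regularization of a transport problem is decreased, most entries of the plan fade away. We ask how small an entry can become and still come back to carry a full unit of mass.

For the $n\times n$ assignment problem we find the exact answer. It is $1/K_n$, where

$$K_n=\begin{cases}(2+\sqrt5)^{(n-1)/2}, & n\text{ odd},\\[2pt] 2\,(2+\sqrt5)^{(n-2)/2}, & n\text{ even}.\end{cases}\tag{1.1}$$

The rest of the report has five parts:

- Section 2: the setting and the origin of the question.
- Section 3: earlier results, and the standard facts that we use.
- Section 4: the exact answer. The same constant gives the smallest entry on a maximum-product diagonal of a doubly stochastic matrix, and the smallest positive entry in the Sinkhorn scaling of a zero-one matrix.
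- Section 5: for general integer marginals, a level below which an entry decreases forever. Its exponent has the optimal order.
- Section 6: conclusions and what remains open.

# 2 Introduction

Let $n\ge2$, let $r,c\in\mathbb R^n_{>0}$ have the same total mass $N$, and let $C\in\mathbb R^{n\times n}$ be a cost matrix. The transport polytope and the entropic regularizer are

$$\mathcal U(r,c)=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=r,\ P^T\mathbf 1=c\},\qquad R(P)=\sum_{i,j}P_{ij}\log P_{ij}.$$

We study the path of regularized plans

$$P(t)=\underset{P\in\mathcal U(r,c)}{\arg\min}\ \langle C,P\rangle+\frac1tR(P),\qquad t>0.\tag{2.1}$$

The regularization parameter is $\eta=1/t$. Dividing by $N$ gives the usual normalization with probability vectors. In the *assignment problem* we have $r=c=\mathbf 1$, so the plans are the doubly stochastic matrices.

Both $\epsilon$-scaling and the proximal Sinkhorn algorithm follow this path. In his analysis of the proximal algorithm, Ortiz de Haro [7, Assumption 4.12] postulates a threshold $\delta$ of inverse polynomial size such that

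$$P_{ij}(s)\le\delta\quad\Longrightarrow\quad P_{ij}(t)\le\delta\ \text{ for all }t\ge s.\tag{2.2}$$

To obtain it, he proposes that every entry is either monotone, or first increasing and then decreasing [7, Section 4.7]. He proves both statements for the simplex and leaves them open for transport.

We will see that both fail for transport. Entries can return, and the natural question is from how far down. The question also matters for algorithms that save memory by discarding small entries [9, 10], because the answer is the largest threshold that is safe for every cost.

# 3 Regularized optimal transport

## 3.1 Standard facts

We use the following properties of (2.1).

- **Scaling** [3, 11]. $P(t)$ is the unique matrix in $\mathcal U(r,c)$ of the form $r_ic_j\exp(u_i+v_j-tC_{ij})$. If we fix $u_1=0$, the implicit function theorem shows that $u,v$ are smooth in $t$.
- **Limit** [2]. As $t\to\infty$, $P(t)$ converges to the optimal plan of maximum entropy.
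- **Bias** [13, Proposition 1 and Lemma 4]. In the assignment problem, $\langle C,P(t)\rangle$ exceeds the optimal cost by at most $(n\log n)/t$.

A *diagonal* of a matrix $Q$ is the list of entries $Q_{i\sigma(i)}$ selected by a permutation $\sigma$. By the scaling property, the optimal assignments are the maximum-product diagonals of $P(t)$, for every $t>0$.

We write $Q(I,J)$ for the sum of the entries with rows in $I$ and columns in $J$. Every $Q\in\mathcal U(r,c)$ satisfies

$$Q(I,J)-Q(I^c,J^c)=\sum_{i\in I}r_i+\sum_{j\in J}c_j-N.\tag{3.1}$$

## 3.2 Earlier bounds

**Entries.** Marcus and Minc [6] proved that a doubly stochastic matrix has a diagonal with product at least $n^{-n}$. Hence an entry of an optimal assignment never falls below $n^{-n}$.

The general bounds on scaling factors of Kalantari, Lari, Ricca and Simeone [5], recently adapted by Wang [12, Proposition 2.7], likewise give $e^{-O(n\log n)}$ for the positive entries of a scaled zero-one matrix. We do not know of a better general bound in the literature.

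In the other direction, the scaling of the zero-one Hessenberg matrix, a classical test case [8], has an entry equal to $2^{1-n}$. The recent hard instances of He [4, Proposition 1.2] also have distortion of order $2^n$. We show that the true base is $\sqrt{2+\sqrt5}=2.058\ldots$, so the Hessenberg matrix is not extremal.

**The path.** Exponential convergence [2, 13] and large deviation estimates [1] describe $P(t)$ for large $t$, where the meaning of "large" depends on the cost.

The closest cost-independent result is due to Schmitzer [9, Theorem 20]. For integer marginals and $\eta>\eta'$, he bounds the oscillation of the difference of the dual potentials by $O(\eta\,n\log(nN))$. Theorem 5.1 improves this to $O((\eta-\eta')\,n\log(2N/n))$.

**Pruning.** Sharify, Gaubert and Grigori [10] reduce an assignment problem by deleting the entries of a regularized plan below a threshold such as $1/n$. They check the quality of the result a posteriori.

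# 4 The smallest optimal entry

## 4.1 Motivation and results

Every positive doubly stochastic matrix $Q$ lies on a path: it is $P(1)$ for the cost $C_{ij}=-\log Q_{ij}$. Our question is therefore an extremal problem about matrices.

**Theorem 4.1.** *Every entry on a maximum-product diagonal of an $n\times n$ doubly stochastic matrix is at least $1/K_n$. Equality is attained for every $n$.*

**Corollary 4.2.** *If a diagonal scaling of an $n\times n$ zero-one matrix is doubly stochastic, then all its positive entries are at least $1/K_n$. Equality is attained for every $n$.*

For the path we get a bound that also covers nearly optimal assignments. Let $\Delta_{ij}$ be the cost of the best assignment using $(i,j)$, minus the optimal cost.

**Theorem 4.3.** *Consider the assignment problem.*

*(a) For every cost matrix, every $t>0$ and every entry,*

$$P_{ij}(t)\ge e^{-t\Delta_{ij}}/K_n .$$

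*(b) For every $\delta>1/K_n$ there are a cost matrix with a unique optimal assignment, an entry $(i,j)$ and a time $s$ such that $P_{ij}(s)<\delta$ and $\lim_{t\to\infty}P_{ij}(t)=1$.*

Thus deleting the entries smaller than $\delta$ preserves the optimal assignments, for all costs and regularizations, if and only if $\delta\le1/K_n$.

Part (b) shows that (2.2) fails for every $\delta\in(1/K_n,1)$. Also, $P_{ij}(0^+)=1/n$, which exceeds $1/K_n$ when $n\ge3$. So an entry can first decrease and then increase.

## 4.2 Analysis overview

We use the notation

$$\varphi=\frac{1+\sqrt5}2,\qquad \psi(g)=\frac{(1+g)^2}{4g},\qquad h=\psi(\varphi)=\frac{\varphi^3}4=1.0590\ldots,\qquad m=n-1.$$

The function $\psi$ is increasing on $[1,\infty)$, and $\psi(1)=1$. Since $\varphi^3=2+\sqrt5$, we have $K_n=2^mh^{\lfloor m/2\rfloor}$.

The lower bound has three components:

- Duality and rearrangement replace the matrix by two monotone sequences.
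- The reciprocal of the entry becomes a product over $m$ steps, each with a baseline factor of 2.
- We group the steps into *hills*. Each hill uses at least two steps and gains at most a factor $h$ over the baseline.

## 4.3 From the matrix to two sequences

Let $Q$ be doubly stochastic and fix a maximum-product diagonal. Its product is positive by Birkhoff's theorem. Apply linear programming duality to the assignment problem with weights $\log Q_{ij}$ on the support of $Q$. This gives positive numbers $a_i,b_j$ such that

$$Q_{ij}\le a_ib_j\quad\text{for all }i,j,\qquad\text{with equality on the fixed diagonal.}$$

Number the rows $0,\dots,m$ and the columns $1,\dots,m+1$. Do this so that the entry we want to bound is $Q_{0,m+1}=a_0b_{m+1}$, and

$$a_1\le\dots\le a_m,\qquad b_1\ge\dots\ge b_m.\tag{4.1}$$

The rest of the diagonal is given by a permutation $\sigma$ of $\{1,\dots,m\}$. Put

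$$A_l=a_0+\dots+a_l,\qquad B_l=b_l+\dots+b_{m+1},\qquad q_l=a_lb_l.$$

**Lemma 4.4.** *We have $q_l\le1$ for $1\le l\le m$. Moreover, for $0\le i\le j\le m$,*

$$A_iB_{j+1}\ \ge\ 1-\sum_{i<l\le j}(1-q_l).\tag{4.2}$$

*Proof:* The $m-l+1$ rows $l,\dots,m$ cannot all be matched by $\sigma$ to the columns $l+1,\dots,m$. So some $i\ge l$ has $\sigma(i)\le l$, and $q_l\le a_ib_{\sigma(i)}=Q_{i\sigma(i)}\le1$.

For (4.2), take $I=\{0,\dots,i\}$ and $J=\{j+1,\dots,m+1\}$. By (3.1),

$$A_iB_{j+1}\ge Q(I,J)=1-(j-i)+Q(I^c,J^c).$$

Keeping only the entries on the fixed diagonal,

$$Q(I^c,J^c)\ \ge\ \sum_{l=1}^m\big(a_l\mathbf 1_{l>i}\big)\big(b_{\sigma(l)}\mathbf 1_{\sigma(l)\le j}\big)\ \ge\ \sum_{i<l\le j}a_lb_l.$$

The last step is the rearrangement inequality: $a_l\mathbf 1_{l>i}$ is nondecreasing in $l$, and $b_l\mathbf 1_{l\le j}$ is nonincreasing. □

Define $G_l=A_lB_{l+1}$ for $0\le l\le m$. For each *step* $l=1,\dots,m$, define

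$$x_l=\frac{a_l}{A_{l-1}},\qquad y_l=\frac{b_l}{B_{l+1}},\qquad z_l=A_{l-1}B_{l+1},\qquad w_l=\frac{(1+x_l)(1+y_l)}4.$$

Then

$$G_{l-1}=z_l(1+y_l),\qquad G_l=z_l(1+x_l),\qquad q_l=z_lx_ly_l.$$

We only need (4.2) for $j-i=0,1,2$. These cases read

$$G_l\ge1,\qquad x_ly_l\le1,\qquad q_l+q_{l+1}\le1+A_{l-1}B_{l+2}.\tag{4.3}$$

Since $G_m=a_0b_{m+1}\prod_l(1+x_l)$ and $G_0=a_0b_{m+1}\prod_l(1+y_l)$, we get

$$\frac1{Q_{0,m+1}^2}=\frac{4^m}{G_0G_m}\prod_{l=1}^mw_l.\tag{4.4}$$

We will also use $M_l=B_l/b_l=1+1/y_l$. By (4.1),

$$M_l\le1+M_{l+1}\qquad(1\le l<m).\tag{4.5}$$

A step is *rising* if $x_l>1$, *falling* if $y_l>1$, and *flat* otherwise. No step is both rising and falling, because $x_ly_l\le1$. A flat step has $w_l\le1$.

Transposing $Q$ and reversing the indices exchanges $a$ with $b$, $x$ with $y$, and rising with falling. We call this operation *reflection*.

## 4.4 Bounds for one and two steps

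**Lemma 4.5.** *If step $l$ is not falling, then*

$$(1+G_{l-1})(1+x_l)\le2(1+G_l)\qquad\text{and}\qquad\psi(G_{l-1})\,w_l\le\psi(G_l).\tag{4.6}$$

*If it is rising, then $U=1+a_lB_l$ satisfies*

$$U\le1+G_l\qquad\text{and}\qquad\psi(G_{l-1})\,w_l\le\frac{U^2}{4G_l}.\tag{4.7}$$

*Proof:* We have the identity

$$\psi(G_{l-1})\,w_l=\frac{\big[(1+G_{l-1})(1+x_l)\big]^2}{16\,G_l}.$$

For a flat step, the bracket equals $1+x_l+G_l(1+y_l)$, which is at most $2(1+G_l)$.

For a rising step, $(G_{l-1}-1)(x_l-1)\ge0$ shows that the bracket is at most $2(1+G_{l-1}x_l)=2U$. Finally, $U-1=z_l(x_l+x_ly_l)\le G_l$. □

Next we consider a rising step followed by a flat one. To lighten the notation, we shift all indices so that these are steps 1 and 2. After such a shift, $A_0$ denotes the whole partial sum preceding $a_1$.

**Lemma 4.6.** *Suppose that step 1 is rising, step 2 is flat and $G_1>\varphi$. Write $x,y,z,q,M$ for the quantities of step 2, and put*

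$$U=1+a_1B_1,\qquad X=\frac{U^2}{4G_1}\,w_2=\frac{U^2(1+x)}{16z}.$$

*Call step 2 light if $z\le5/4$ and $q\le3/4$.*

*(a) If step 2 is light, then $(1+G_1)(1+G_2)\le8hz$.*

*(b) If step 2 is not light and $\min(z,M)\le3$, then $U^2\le8hz$.*

*(c) If $M\le4$, then $X\le h$. If $M>4$, then $X\le\psi(M/2)$.*

*Proof:* Note that $z=G_1/(1+y)>4/5$ and $8h>8.47$.

We first bound $U$. Let $d=a_1b_2$. By (4.1), $d\le\min(q_1,q)\le1$. Expanding $B_1$ in two ways, and using the last inequality of (4.3),

$$U-1=q_1+dM,\qquad U-1=q_1+d+a_1B_3\le1+z-q+d.$$

The first relation gives $U\le2+M$. Since $M\ge2$, it also gives $d\le(U-1)/3$. Substituting this bound, or the bound $d\le q$, in the second relation, we obtain

$$U\le2+\min(z,M),\qquad U\le1+\tfrac32(1+z-q).\tag{4.8}$$

(a) Since $x,y\le1$, we have $x+y\le1+xy$. Therefore

$$(1+z+zy)(1+z+zx)\le(1+2z)(1+z+q)\le(1+2z)(z+\tfrac74).$$

The function $(1+2z)(z+\frac74)/z$ is convex. Its values at $4/5$ and $5/4$ are $8.2875$ and $8.4$.

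(b) We apply (4.8) in three ranges.

- If $z\le5/4$, then $q>3/4$ and $U^2/z\le(\frac{11}8+\frac32z)^2/z$. This convex function is below $8.29$ at $4/5$ and equals $8.45$ at $5/4$.
- If $5/4\le z\le3$, then $U^2/z\le(2+z)^2/z$. This convex function has endpoint values $8.45$ and $25/3$.
- If $z>3$, then $M\le3$ and $U^2/z\le25/3$.

(c) If step 2 is light, then (4.7), (4.6) and part (a) give

$$U^2(1+x)\le2(1+G_1)(1+G_2)\le16hz.$$

If it is not light and $z\le3$, the same bound follows from (b) and $x\le1$. In both cases $X\le h$, which is enough because $h<\psi(2)$.

Now let $z>3$ and $M\le4$. Then $x=q(M-1)/z\le3/z$. For $z\le4$ we get

$$16X\le\frac{(2+z)^2(z+3)}{z^2}=z+7+\frac{16}z+\frac{12}{z^2}.$$

This is convex, with values $50/3$ at $z=3$ and $63/4$ at $z=4$. For $z\ge4$ we get $16X\le36(z+3)/z^2\le63/4$. These values are below $16h>16.9$.

Finally, let $z>3$ and $M>4$, and put $s=\min(z,M)$. Then

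$$X\le\frac{(2+s)^2}{8s}=\psi(s/2)\le\psi(M/2).\qquad\square$$

## 4.5 The gain of a hill

A *hill* is a block of consecutive steps that starts with a rising step, ends with a falling step, and has all its rising steps before all its falling steps.

**Lemma 4.7.** *The product $\Pi$ of the $w_l$ over a hill is at most $h^2$.*

*Proof:* Shift the indices so that the last rising step of the hill is step 1 and its first falling step is step $k\ge2$. Steps $2,\dots,k-1$ are then flat.

Fix $1\le l\le k-1$. Starting from $\psi\ge1$ and iterating (4.6), we see that the product over the steps of the hill up to $l$ is at most $\psi(G_l)$. By reflection, so is the product over the steps after $l$. Hence $\Pi\le\psi(G_l)^2$, and we may assume

$$G_1,\dots,G_{k-1}>\varphi.$$

If we use (4.7) at step 1 and its reflection at step $k$, the same argument gives

$$\Pi\le\frac{U^2}{4G_1}\;w_2\cdots w_{k-1}\;\frac{U'^2}{4G_{k-1}},\qquad U=1+a_1B_1,\quad U'=1+A_kb_k.\tag{4.9}$$

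Step $k$ is falling, so $M_k<2$, and (4.5) gives $M_2<k$. By reflection, $M'=A_{k-1}/a_{k-1}$ also satisfies $M'<k$.

*Case $k=2$.* Write

$$G=G_1,\qquad p=a_1/A_1,\qquad p'=b_2/B_2,\qquad d=a_1b_2=Gpp'.$$

Step 1 rises and step 2 falls, so $p,p'>1/2$. Since $d\le q_1\le1$, we get $G\le4$. Furthermore,

$$d\le q_1\le z_1=G(1-p),\qquad d\le q_2\le z_2=G(1-p').$$

Thus $pp'\le1-\max(p,p')\le1-\sqrt{pp'}$, which means $pp'\le\varphi^{-2}$. The last inequality of (4.3) now gives

$$\begin{aligned}U+U'&=2+q_1+q_2+a_1B_2+A_1b_2\\&\le3+A_0B_3+a_1B_2+A_1b_2\\&=3+G+d\ \le\ 3+G+\min(G/\varphi^2,1).\end{aligned}$$

Divide the last expression by $\sqrt G$. The result is convex in $\sqrt G$ on each of the ranges $\varphi\le G\le\varphi^2$ and $\varphi^2\le G\le4$. Its values at $G=\varphi,\varphi^2,4$ are

$$2\varphi^{3/2}=4.116\ldots,\qquad\frac{4+\varphi^2}\varphi=4.090\ldots,\qquad4.$$

Therefore $UU'\le(U+U')^2/4\le\varphi^3G=4hG$, and (4.9) gives $\Pi\le h^2$.

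*Case $k=3$.* Since $w_2=G_1G_2/(4z_2^2)$, inequality (4.9) reads $\Pi\le(UU'/(8z_2))^2$.

If step 2 is light, then $UU'\le(1+G_1)(1+G_2)\le8hz_2$ by (4.7), its reflection and Lemma 4.6(a). Otherwise Lemma 4.6(b) and its reflection apply, because $M_2,M'<3$. They give $U^2,U'^2\le8hz_2$. In both cases $\Pi\le h^2$.

*Case $k\ge4$.* Let $X$ be as in Lemma 4.6, and let $X'$ be its reflection. Then

$$\Pi\le X\,w_3\cdots w_{k-2}\,X'.$$

Put $\mu=\max(M_2,M')$. If $\mu\le4$, then $X,X'\le h$ by Lemma 4.6(c), and we are done.

If $\mu>4$, then $X,X'\le\psi(\mu/2)$. By reflection we may assume $\mu=M_2$. Since $k>\mu$, the steps $2+j$ with $1\le j\le\lceil\mu\rceil-4$ are among the flat steps $3,\dots,k-2$. For these steps (4.5) gives $M_{2+j}\ge\mu-j$, so

$$w_{2+j}\le\frac{1+y_{2+j}}2\le\frac{\mu-j}{2(\mu-j-1)}.$$

It follows that

$$\Pi\le\Psi(\mu):=\psi(\mu/2)^2\prod_{j=1}^{\lceil\mu\rceil-4}\frac{\mu-j}{2(\mu-j-1)}.$$

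For $4<\mu\le5$,

$$\Psi(\mu)=\frac1{128}\Big(\mu+6+\frac{12}\mu+\frac8{\mu^2}\Big)\Big(\mu+3+\frac4{\mu-2}\Big)\le\frac{14\cdot10}{128}<1.1<h^2.$$

For $\mu>5$,

$$\frac{\Psi(\mu)}{\Psi(\mu-1)}=\left(\frac{(\mu+2)^2(\mu-1)}{(\mu+1)^2\mu}\right)^2\frac{\mu-1}{2(\mu-2)}\le\Big(\frac{\mu+2}{\mu+1}\Big)^2\cdot\frac23\le\frac{49}{54}.$$

So $\Psi(\mu)<h^2$ for all $\mu>4$. □

## 4.6 The extremal matrices

**Lemma 4.8.** *For every $n$, some zero-one matrix has a doubly stochastic scaling with an entry equal to $1/K_n$.*

*Proof:* Split $\{1,\dots,m\}$ into layers $1,\dots,T$ of size two, with one layer of size one if $m$ is odd. Put row $0$ in layer $0$ and column $m+1$ in layer $T+1$.

Let $k_\ell$ be the size of layer $\ell$. Set $\xi_\ell=1$ if $k_\ell=1$, and $\xi_\ell=\varphi$ if $k_\ell=2$. In both cases

$$\xi_\ell(\xi_\ell+1)=1+k_\ell\xi_\ell.\tag{4.10}$$

Define $Z_0=1$ and $Z_\ell=(1+k_\ell\xi_\ell)Z_{\ell-1}$, so that $Z_T=K_n$. Set $a_0=1$, $b_{m+1}=1/Z_T$, and

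$$a_i=\xi_\ell Z_{\ell-1},\qquad b_i=\xi_\ell/Z_\ell\qquad\text{for }i\text{ in layer }\ell,\ 1\le\ell\le T.$$

The $a_i$ in the layers up to $\ell$ sum to $Z_\ell$. The $b_j$ in the layers after $\ell$ sum to $1/Z_\ell$.

Let $Q_{ij}=a_ib_j$ if $i=j$ or if $i$ is in an earlier layer than $j$, and let $Q_{ij}=0$ otherwise. Row $0$ and column $m+1$ sum to 1. For $i$ in layer $\ell$, both row $i$ and column $i$ sum to $\xi_\ell(\xi_\ell+1)Z_{\ell-1}/Z_\ell$, which is 1 by (4.10). Finally, $Q_{0,m+1}=1/K_n$. □

For $n=3$ the construction gives

$$Q=\begin{pmatrix}\varphi^{-2}&\varphi^{-2}&\varphi^{-3}\\ \varphi^{-1}&0&\varphi^{-2}\\ 0&\varphi^{-1}&\varphi^{-2}\end{pmatrix}.$$

The next lemma steers the path close to such a matrix, and then to a chosen vertex.

**Lemma 4.9.** *Let $Q\in\mathcal U(r,c)$ satisfy $Q_{ij}=a_ib_j$ on its support $E$, with $a,b$ positive. Let $P^*$ be a vertex of $\mathcal U(r,c)$ supported in $E$. For every $\epsilon>0$ there are a cost matrix with unique optimal plan $P^*$ and a time $s$ such that $\|P(s)-Q\|_\infty<\epsilon$.*

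*Proof:* Let $P$ be a plan supported in $E$. The product form of $Q$ gives $\sum_E(P_{ij}-Q_{ij})\log Q_{ij}=0$, so $R(P)-R(Q)=\mathrm{KL}(P\|Q)$. Thus $Q$ has maximum entropy among these plans.

Let $C^0$ be $0$ on $E$ and $1$ elsewhere. Its path converges to $Q$, so we can fix $s$ with $\|P(s)-Q\|_\infty<\epsilon$.

Now add $\theta>0$ to every cost outside the support of $P^*$. A vertex is the only plan supported in its own support, so $P^*$ becomes the only plan of cost zero. For small $\theta$, the inequality at time $s$ persists by continuity. □

## 4.7 Putting the pieces together

*Proof of Theorem 4.1:* By (4.4), the lower bound amounts to

$$\prod_{l=1}^mw_l\le G_0G_m\,h^{2\lfloor m/2\rfloor}.$$

We divide the steps into three groups.

1. Take the steps before the first rising step, or all steps if none rises. Each has $w_l=\frac14(1+x_l)^2G_{l-1}/G_l\le G_{l-1}/G_l$. Since every $G_l\ge1$, their product is at most $G_0$.
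2. Among the remaining steps, take those after the last falling step, or all of them if none falls. By reflection, their product is at most $G_m$.
3. What is left, if anything, starts with a rising step and ends with a falling one. It splits into disjoint hills, possibly separated by flat steps. There are at most $\lfloor m/2\rfloor$ hills, and Lemma 4.7 applies to each.

This proves the lower bound.

In a doubly stochastic scaling of a zero-one matrix, all positive diagonals have the same product. By Birkhoff's theorem, every positive entry lies on one of them. This observation and Lemma 4.8 give the equality case, and they also prove Corollary 4.2. □

*Proof of Theorem 4.3:* (a) Lower $C_{ij}$ by $\Delta_{ij}$. Let $P$ and $P'$ be the plans at time $t$ before and after this change. The entry $(i,j)$ now belongs to an optimal assignment, so $P'_{ij}\ge1/K_n$ by Theorem 4.1.

The two plans have equal marginals, so the scaling property gives

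$$\sum_{k,l}(P'_{kl}-P_{kl})\log\frac{P'_{kl}}{P_{kl}}=t\Delta_{ij}\,(P'_{ij}-P_{ij}).$$

All terms on the left are nonnegative. If $P'_{ij}>P_{ij}$, keeping only the term $(i,j)$ gives $P'_{ij}\le e^{t\Delta_{ij}}P_{ij}$. Otherwise this inequality is trivial.

(b) Apply Lemma 4.9 to the matrix of Lemma 4.8. For $P^*$, take the permutation matrix with ones at $(0,m+1),(1,1),\dots,(m,m)$. □

# 5 A level of no return

In the assignment problem, Theorem 4.3 shows that an entry below $1/K_n$ tends to zero. It does not say that the entry stays small in the meantime, which is what (2.2) asks for. We now prove this at a lower level, for all integer marginals.

## 5.1 A monotonicity formula

Let $r,c$ have positive integer entries with total $N$. Define the density $\pi$ and the potentials $\alpha,\beta$ by

$$\pi_{ij}(t)=\frac{P_{ij}(t)}{r_ic_j}=\exp\frac{\alpha_i(\eta)+\beta_j(\eta)-C_{ij}}\eta,\qquad\eta=1/t.$$

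Write $\operatorname{osc}(f)=\max f-\min f$, and set

$$L=4n\operatorname{arsinh}\frac N{2\sqrt3\,n}=O\Big(n\log\frac{2N}n\Big).$$

In the assignment problem, $\pi=P$ and $L<1.14\,n$.

**Theorem 5.1.** *For every cost matrix, every entry and all $0<s\le t$,*

$$e^L\pi_{ij}(t)\le\big(e^L\pi_{ij}(s)\big)^{t/s}.\tag{5.1}$$

*In particular, once $\pi_{ij}$ is below $e^{-L}$, it decreases monotonically and exponentially fast. Moreover,*

$$\operatorname{osc}\big(\alpha(\eta)-\alpha(\eta')\big)\le L\,|\eta-\eta'|\tag{5.2}$$

*for all $\eta,\eta'>0$, and the same holds for $\beta$.*

As in [5, 9], the proof uses the fact that two different sums of marginals differ by at least one. We apply it to the derivative of the path.

*Proof:* Fix $t$, and define $a,b$ by $\log a_i=d\alpha_i/d\eta$ and $\log b_j=d\beta_j/d\eta$. Differentiating the formula for $\pi$ gives

$$D_{ij}:=t\,\frac{dP_{ij}}{dt}=P_{ij}\log\frac{\pi_{ij}}{a_ib_j}.\tag{5.3}$$

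The matrix $D$ has zero row and column sums, so $D(I,J)=D(I^c,J^c)$ for all $I,J$.

Let $\lambda=4/3$. Place row $i$ at the point $\rho_i=\log a_i$ of the real line, and column $j$ at $\gamma_j=\log(\lambda/b_j)$. We will show that these $2n$ points have diameter at most $L$.

*One gap.* Consider a gap between two consecutive distinct points. Let $I$ be the rows on its left and $J$ the columns on its right. Put

$$A=\sum_{i\in I}r_ia_i,\qquad B=\sum_{j\in J}c_jb_j,\qquad\omega=P(I,J),\qquad\omega'=P(I^c,J^c).$$

On $I^c\times J^c$ we have $a_ib_j\ge\lambda$ and $\pi_{ij}\le\min(1,\omega')$. In particular $D_{ij}<0$ there.

The set $I\times J$ is not empty. Otherwise $D(I^c,J^c)=0$, so $I^c\times J^c$ would be empty too, and all points would lie on one side of the gap.

The log-sum inequality now gives

$$\omega\log\frac\omega{AB}\ \le\ D(I,J)=D(I^c,J^c)\ \le\ \omega'\log\frac{\min(1,\omega')}\lambda\ \le\ 0.\tag{5.4}$$

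We claim that $AB\ge1$. If $\omega\ge1$, this is immediate from (5.4). Suppose $\omega<1$. By (3.1), $\omega'-\omega$ is an integer, so either $\omega'=\omega$ or $\omega'\ge\omega+1$. In the first case, (5.4) gives $AB\ge\lambda$. In the second it gives

$$\omega\log(AB)\ge\omega\log(\lambda\omega)+\log\lambda\ge-\frac1{e\lambda}+\log\lambda>0.$$

This proves the claim.

*All gaps.* The function

$$f(\tau)=\sum_{\rho_i<\tau}r_ie^{\rho_i-\tau}+\sum_{\gamma_j>\tau}c_je^{\tau-\gamma_j}$$

has integral $2N$ over $\mathbb R$. On a gap it equals $Ae^{-\tau}+Be^\tau/\lambda$, which is at least $2\sqrt{AB/\lambda}\ge\sqrt3$. If the gap has length $g$ and midpoint $\bar\tau$, the integral over it is

$$2\sinh(g/2)\,f(\bar\tau)\ge2\sqrt3\sinh(g/2).$$

Hence $\sum\sinh(g/2)\le N/\sqrt3$. There are fewer than $2n$ gaps, so Jensen's inequality gives $\sum g\le L$.

*Conclusion.* We have shown that $\operatorname{osc}(\log a)\le L$ and $\operatorname{osc}(\log b)\le L$. Integrating in $\eta$ gives (5.2).

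Also, $\log(a_ib_j)=\log\lambda+\rho_i-\gamma_j\ge-L$. By (5.3),

$$t\,\frac d{dt}\log\pi_{ij}\le\log\pi_{ij}+L.$$

So $(\log\pi_{ij}(t)+L)/t$ is nonincreasing, which is (5.1). □

## 5.2 Three examples

The first two examples come from one family of Hessenberg matrices, with rows $0,\dots,m$ and columns $1,\dots,m+1$. Let $r_0=c_{m+1}=1$, and let all other marginals equal an integer $\nu\ge1$.

Form a random set that contains $0$ and $m+1$, and contains each of $1,\dots,m$ independently with probability $F$. For $i<j$, let $Q_{ij}$ be the probability that $i$ and $j$ are consecutive elements of the set. Put $Q_{ii}=\nu-F$, and $Q_{ij}=0$ for $i>j$. Then $Q\in\mathcal U(r,c)$.

For $i<j$ we have $Q_{ij}=a_ib_j$, with

$$a_i=F_i(1-F)^{-i},\qquad b_j=F_j(1-F)^{j-1},$$

where $F_0=F_{m+1}=1$ and $F_i=F$ otherwise. In particular, $Q_{0,m+1}=(1-F)^m$ and $a_ib_i=F^2/(1-F)$.

Let $P^*$ be the vertex with $P^*_{0,m+1}=1$ and $P^*_{ii}=\nu$.

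**Lemma 5.2.** *For $N=1+(n-1)\nu$, the constant $L$ in (5.1) cannot be replaced by any number smaller than $(n-1)\log(1+\nu)$. Its order $n\log(2N/n)$ is therefore optimal.*

*Proof:* Take $F=\nu/(\nu+1)$. Then $Q_{ii}=a_ib_i$, so Lemma 4.9 applies. The density $\pi_{0,m+1}$ can come arbitrarily close to $(1+\nu)^{-m}$ and then converge to 1. With a smaller constant, (5.1) would force it to converge to 0. □

Lemma 4.9 gives no bound on the time of return. The next example shows that bounded costs and polynomial times suffice.

**Lemma 5.3.** *There is an assignment problem with costs in $[0,1]$ in which one entry is at most $(2/3)^{n-1}+10^{-n}$ at time $s=n\log10$, and at least $1/2$ at all times $t\ge7n^2\log n$.*

*Proof:* Take $\nu=1$ and $F=1/3$, so that $Q_{ii}=4a_ib_i$. The diagonal of $Q$ selected by $P^*$ has product $(4/9)^m$. Every other diagonal has at most a quarter of this product. All positive entries of $Q$ lie between $(2/3)^m/4$ and $2/3$.

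Add $10^{-n}$ to every entry to obtain a matrix $Q'$. The product of a diagonal inside the support of $Q$ grows by a factor of at most

$$\big(1+4(3/2)^m10^{-n}\big)^n\le2.$$

Any other diagonal of $Q'$ has product at most $10^{-n}\le\frac12(4/9)^m$.

Let $C_{ij}=-\frac1s\log Q'_{ij}\in[0,1]$. Then $P(s)=Q'/(1+n10^{-n})$, which gives the first claim for the entry $(0,m+1)$.

Every permutation other than $P^*$ has excess cost at least $(\log2)/s$. Birkhoff's theorem and the bias bound give

$$1-P_{0,m+1}(t)\le\frac{n\log n}t\cdot\frac s{\log2}\le\frac12\qquad\text{for }t\ge7n^2\log n.\qquad\square$$

Finally, integrality cannot be replaced by a lower bound on the marginals.

**Lemma 5.4.** *For every $\delta\in(0,1)$, property (2.2) fails for some $3\times3$ problem whose marginals all lie in $[1,2]$.*

*Proof:* Choose $\delta<p<\sqrt\delta$, and let $r=(1+p,1,1)$ and $c=(1,1,1+p)$. Apply Lemma 4.9 to

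$$Q=\frac1{1+p}\begin{pmatrix}1+p&p&p^2\\0&1&p\\0&0&1+p\end{pmatrix},\qquad P^*=\begin{pmatrix}1&0&p\\0&1&0\\0&0&1\end{pmatrix}.$$

The upper right entry is below $\delta$ at some time, and it converges to $p>\delta$. □

# 6 Conclusion

An entry of an optimal assignment can fall arbitrarily close to $1/K_n$ along the regularization path, and it can never fall lower. This replaces the bound $n^{-n}$ that follows from [6] by the exact constant in every dimension. It also identifies the best cost-independent pruning threshold.

The inverse polynomial threshold and the unimodality proposed in [7] do not hold, even with uniform marginals, bounded costs and polynomial times. This rules out that route to the complexity bound of [7], but it does not show that the bound itself is false. For integer marginals, a no-return threshold does exist, and its exponent has order $n\log(2N/n)$.

Two questions remain open. For assignments, (2.2) holds for $\delta\le e^{-1.14n}$ and fails for $1/K_n<\delta<1$. The optimal exponential base for this stronger property thus lies between $2.058$ and $3.13$, and we do not know whether (5.1) holds with $e^L$ replaced by $K_n$. Also, our results concern exact regularized plans, and we have not treated inexact Sinkhorn iterates.
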